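# Min-max optimization over a given sequence of graphs: a lower bound and a nearly matching method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known complexity bounds for decentralized saddle point problems over time-varying networks describe the worst network with a given condition number. We ask how far they can be improved on one particular network. Consider $M$ nodes with $L$-smooth functions whose average is $\mu$-strongly-convex-strongly-concave, where $L\ge2\mu$. To every sequence of $K$ graphs we assign a number $\Phi$, defined by $L/\mu$ and by the sizes of node groups that are temporarily unable to reach one another. No span-based black-box procedure guarantees a relative squared error below $\exp(-O(\Phi))$, even if it knows the sequence in advance. Conversely, a single method that knows nothing about the graphs attains error $6\exp(-\Omega(\Phi/\log M))$ at more than two thirds of the nodes. It uses messages of unrestricted size, as the black-box model allows. Examples show that both exponents are sharp. For a family of networks with two edge changes per round, we determine the complexity up to a constant when $L/\mu$ is large enough.

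## 1 Introduction

We consider the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),\tag{1}$$

in which only node $m$ has access to $f_m$. The nodes exchange messages in synchronous rounds, and each round may use a different graph. Let $\kappa=L/\mu$ be the ratio of the local smoothness constant to the strong convexity-concavity constant of $f$.

The network is usually described by the condition number $\chi$ of its gossip matrices. For minimization, the optimal number of rounds is of order $\sqrt{\chi\kappa}\log\frac1\varepsilon$ on static graphs [2] and $\chi\sqrt\kappa\log\frac1\varepsilon$ on time-varying ones [3]. Limits on the number of edge changes were introduced in [4], and two changes per round already force the factor $\chi$ [5]. More recent work gives faster methods when the gossip matrices drift slowly or switch rarely [6], and stronger lower bounds under global conditioning [7].

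For saddle point problems, lower bounds were proved in [8] for static graphs and in [9] for time-varying graphs, with optimal methods in [10]. Our starting point is the paper of Nguyen, Rogozin, Metelev and Gasnikov [1]. They exhibit a sequence with two edge changes per round that requires $\Omega(\chi\kappa\log\frac1\varepsilon)$ rounds. They also give separate accelerated methods for networks with a connected skeleton and for Markovian networks.

These results leave open which sequences are hard. The hard sequence of [1] repeatedly prevents one large group of nodes from reaching another. We prove that, once groups of all sizes are taken into account, this is the only obstruction, up to a factor $\log M$ in the exponent. The obstruction is measured by a nondecreasing function $\Phi(K)$, defined in Section 2. For $\kappa\ge2$ and every sequence of graphs, the best relative squared error that a black-box procedure can guarantee in $K$ rounds satisfies

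$$\exp\big(-24\,\Phi(K)\big)\ \le\ \operatorname{err}(K)\ \le\ 6\exp\Big(-\frac{\Phi(K)}{660\log_2(2M)}\Big).\tag{2}$$

The graphs may be directed or disconnected, and the sequence need not be periodic or stationary. Table 1 restates (2) in terms of rounds, with $\Phi^{-1}(t)=\inf\{K:\Phi(K)\ge t\}$.

| | worst time-varying | worst with two edge changes | each given sequence |
|---|---|---|---|
| lower | $\Omega(\chi\kappa\log\frac1\varepsilon)$ | $\Omega(\chi\kappa\log\frac1\varepsilon)$ | $\Phi^{-1}(\frac1{24}\ln\frac1\varepsilon)$ |
| upper | $O(\chi\kappa\log\frac1\varepsilon)$ | $O(\chi\kappa\log\frac1\varepsilon)$ | $\Phi^{-1}(660\log_2(2M)\ln\frac6\varepsilon)$ |
| paper | [9], [10] | [1], [10] | this paper |

*Table 1: Communication rounds for saddle point problems.*

The upper bound comes from one method whose only parameters are $M$, $L$ and $\mu$. It makes $O(\kappa\log\frac1\varepsilon)$ expected oracle calls per node, provided that the graphs are independent of its random choices. It relays received vectors separately, so its messages are larger than those of a gossip method.

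We also vary the amplitude $s$ of the oscillating double star used in [1, 5]. Every member of this family has $\chi=\Theta(M)$ and changes two edges per round. For $\kappa\ge M/s$ and small $\varepsilon$, its complexity is $\Theta((1+s^2/M)\kappa\log\frac1\varepsilon)$. The network factor thus takes every order of magnitude between $1$ and $\chi$. It is observed in [1] that the worst-case min-max bounds arise from the minimization bounds on replacing $\sqrt\kappa$ by $\kappa$. Our family shows that this rule fails for individual sequences.

Several ingredients come from earlier work. Splitting a chain function between distant groups goes back to [11, 2], and bilinear chains to [12, 8]. The propagation time between groups is used in [3, 5, 7]. We let the groups and the coupling strengths vary along the chain.

Our iteration extends the method of [13] to several time scales. Related ideas are optimism under delays [14] and sliding [15, 16]. The sliding bound of [16] contains a factor $6^n$ for $n$ fixed components, whereas we need up to $\log M$ groups whose membership keeps changing. Our agreement step adapts the nested sets and random priorities of [17, 18]. The goal of near-optimality on each network follows [19].

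Section 2 fixes the setting and defines $\Phi$. Section 3 presents the method. Section 4 contains the lower bound and the examples.

## 2 Notation and Assumptions

**Smoothness and strong convexity.** The set $\mathcal Z=\mathcal X\times\mathcal Y$ is nonempty, closed and convex. For $z=(x,y)$ put

$$F_m(z)=\big(\nabla_xf_m(x,y),\,-\nabla_yf_m(x,y)\big),\qquad F=\frac1M\sum_{m=1}^MF_m .$$

**Assumption 1.** We have $M\ge2$ and $\kappa=L/\mu\ge2$. For all $m$ and all $z,z'\in\mathcal Z$,

$$\|F_m(z)-F_m(z')\|\le L\|z-z'\|,\qquad\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2 .$$

Our $L$ is called $L_{\max}$ in [1]. The solution $z^*$ of (1) satisfies $\langle F(z),z-z^*\rangle\ge\mu\|z-z^*\|^2$ on $\mathcal Z$. All nodes start from the same $z^0\in\mathcal Z$. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point $z$ with $\|z-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$. We write $\Lambda=\log_2(2M)$ and $t_+=\max\{t,0\}$.

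**Decentralized communication.** Round $t\ge1$ uses an arbitrary graph $\mathcal G^t=(\mathcal V,\mathcal E^t)$ on $\mathcal V=\{1,\dots,M\}$. Node $m$ receives from $j$ when $(j,m)\in\mathcal E^t$. Each node knows its own index. *Time* $t\ge0$ is the period of local computation that follows the first $t$ rounds.

For $a\le b$, write $(j,a)\to(m,b)$ if there are nodes $j=j_a,\dots,j_b=m$ such that $j_{t-1}=j_t$ or $(j_{t-1},j_t)\in\mathcal E^t$ for all $a<t\le b$.

**Bottlenecks.** Let $I=[a,b]$ be an interval of integer times, so that $|I|=b-a+1$. A pair $(A,B)$ of node sets is *separated on $I$* if there are no $j\in A$ and $m\in B$ with $(j,a)\to(m,b)$.

**Definition 1.** The *width* $w(I)$ is the largest value of $\min\{|A|,|B|\}$ over pairs separated on $I$. The *cost* of $I$ is

$$c(I)=\ln\Big(1+\frac{M}{\kappa\,w(I)}\Big),$$

with $c(I)=\infty$ if $w(I)=0$. We define $\Phi(K)$ as the least total cost of a partition of $[0,K]$ into intervals.

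Information can wait at a node, so a pair separated on $I$ is separated on every subinterval. Hence $\Phi$ is nondecreasing. A single time has width $\lfloor M/2\rfloor\ge M/3$, which gives

$$\Phi(K)\le3(K+1)/\kappa .\tag{3}$$

## 3 Upper bounds

We first give an iteration that keeps the step size $\Theta(1/L)$ while small, changing groups of nodes report very late. We then run it without a coordinator. Finally, we compare its progress with $\Phi$.

**An optimistic step with several delays.** Fix $J\ge0$ and positive weights $\pi_0,\dots,\pi_J$ with

$$\sum_{i=0}^J\pi_i=1,\qquad\sum_{i=1}^J2^i\pi_i\le1,\tag{4}$$

and put $\pi_{J+1}=0$. Then $\pi_0\ge1/2$ and $\sum_{i=0}^J2^i\pi_i\le2$. Step $k\ge1$ receives sets $S_0^k,\dots,S_J^k\subseteq\mathcal V$ such that

$$|\mathcal V\setminus S_i^k|\le\pi_{i+1}M .\tag{5}$$

The nodes in $S_i^k$ will be those whose operator values are known up to iterate $k-2^i$. Define

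$$P_i^k=S_i^k\setminus\bigcup_{l<i}S_l^k,\qquad R_i^k=S_i^{k+2^i}\setminus\bigcup_{l<i}S_l^{k+2^l}.$$

By (5), each of the families $(P_i^k)_i$ and $(R_i^k)_i$ partitions $\mathcal V$, and its $i$-th member has at most $2\pi_iM$ elements.

> **Algorithm 1 (Multi-delay optimistic method).** Let $\gamma=1/(5L)$, and let $z^k=v_i^k=z^0$ for $k\le0$. For $k\ge1$ set
>
> $$g_m^k=F_m(z^{k-2^i})\ \text{ for } m\in P_i^k,\qquad g^k=\frac1M\sum_mg_m^k,$$
>
> $$z^k=\operatorname{proj}_{\mathcal Z}\Big(\sum_i\pi_iv_i^{k-2^i}-\gamma g^k\Big),$$
>
> $$v_i^k=z^k-\frac{\gamma}{\pi_iM}\sum_{m\in R_i^k}\big(F_m(z^k)-g_m^k\big).$$
>
> The vector $v_i^k$ is computed only at step $k+2^i$, when it is needed.

Thus a share $\pi_i$ of each iterate is held back for $2^i$ steps, and it returns with the corrections that have arrived at that delay. Since $P_i^k$ and $R_i^{k-2^i}$ lie in $S_i^k$, step $k$ uses only values $F_m(z^s)$ with $m\in S_i^k$ and $s\le k-2^i$ for some $i$. We call the points and sets of the first $k$ steps a *history* of length $k$.

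**Lemma 1.** Under Assumption 1, (4) and (5), every history satisfies

$$\|z^k-z^*\|^2\le5e^{-\theta k}\|z^0-z^*\|^2,\qquad\theta=\frac1{15\max\{\kappa,2^J\}}.$$

*Proof.* Continue the history indefinitely with all later sets equal to $\mathcal V$, so that every $v_i^k$ is defined. Put

$$D_k=\sum_i\pi_i\|z^k-z^{k-2^i}\|^2,\qquad Q_k=\sum_i\pi_i\|v_i^k-z^k\|^2,\qquad E_i^k=\|v_i^k-z^*\|^2+\|v_i^k-z^k\|^2 .$$

Let $k\ge1$. The Cauchy–Schwarz inequality and the size bounds for the two partitions give

$$Q_k\le\frac{2\gamma^2}M\sum_m\|F_m(z^k)-g_m^k\|^2\le4\gamma^2L^2D_k\le D_k/6 .\tag{6}$$

The optimality condition for the projection gives

$$2\gamma\langle g^k,z^k-z^*\rangle\le\sum_i\pi_i\Big(\|v_i^{k-2^i}-z^*\|^2-\|v_i^{k-2^i}-z^k\|^2\Big)-\|z^k-z^*\|^2 .$$

For any $v$ we have $\|v-z^k\|^2\ge\frac12\|z^k-z^{k-2^i}\|^2-\|v-z^{k-2^i}\|^2$. Therefore

$$2\gamma\langle g^k,z^k-z^*\rangle\le\sum_i\pi_iE_i^{k-2^i}-\tfrac12D_k-\|z^k-z^*\|^2 .$$

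Since $\sum_i\pi_i(v_i^k-z^k)=-\gamma(F(z^k)-g^k)$, expanding the squares gives

$$\sum_i\pi_iE_i^k=\|z^k-z^*\|^2-2\gamma\langle F(z^k)-g^k,z^k-z^*\rangle+2Q_k .$$

Combining the last two displays with (6) and strong monotonicity, we obtain

$$\sum_i\pi_iE_i^k+2\gamma\mu\|z^k-z^*\|^2+Q_k\le\sum_i\pi_iE_i^{k-2^i}.\tag{7}$$

Let $\delta_i=e^{\theta2^i}-1$. Then $\delta_i\le\frac32\theta2^i\le\frac1{10}$ and $\sum_i\pi_i\delta_i\le3\theta\le\gamma\mu$. Also $E_i^k\le2\|z^k-z^*\|^2+3\|v_i^k-z^k\|^2$. Hence

$$\sum_i\pi_i\delta_iE_i^k\le2\gamma\mu\|z^k-z^*\|^2+Q_k,$$

and (7) yields $\sum_i\pi_ie^{\theta2^i}E_i^k\le\sum_i\pi_iE_i^{k-2^i}$. This says that $V_k\le V_{k-1}$, where

$$V_k=\sum_i\pi_i\sum_{s=k-2^i+1}^ke^{\theta(s+2^i)}E_i^s .$$

Finally, $V_0\le2.2\,\|z^0-z^*\|^2$ and $V_k\ge e^{\theta k}\sum_i\pi_iE_i^k\ge\frac12e^{\theta k}\|z^k-z^*\|^2$. ∎

**Running the step without a coordinator.** A fixed coordinator could be cut off while the rest of the network works well. We therefore let every node propose a continuation of a history. Different nodes may adopt different proposals. It is enough that every node which completes a step evaluates its operator at all the proposals adopted in that step.

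Take

$$J=\lfloor\log_2\min\{M,\kappa\}\rfloor,\qquad\pi_i=\frac{2^{-i}}{\Lambda}\quad(1\le i\le J),\qquad\pi_0=1-\sum_{i=1}^J\pi_i .$$

Then $J\ge1$, condition (4) holds, $\pi_1\le1/4$, and $\theta=1/(15\kappa)$.

Each node writes records numbered $0,1,2,\dots$. The condition for writing record $\ell\ge1$ is:

$(\mathrm W_\ell)$ For every $i=0,\dots,J$, the node holds record $(\ell-2^i)_+$ of all but at most $\pi_{i+1}M$ nodes.

> **Algorithm 2 (Self-timed decentralized method, at node $m$).** Adopt the history of length $0$ and write $F_m(z^0)$ as record $0$. In each round, forward all records held, including those of other nodes. Between rounds, keep writing the next record $\ell$ as long as $(\mathrm W_\ell)$ holds. Let $\mathcal H$ be the set of nodes whose record $\ell-1$ is held at that moment.
>
> 1. **$\ell=4k-3$.** Let $S_i^k$ be the set of nodes whose record $4(k-2^i)_+$ is held. Extend the adopted history by step $k$ of Algorithm 1. Record the result as the *proposal* of $m$, with an independent priority uniform on $[0,1]$.
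> 2. **$\ell=4k-2$.** Record $\mathsf A_m=\mathcal H$.
> 3. **$\ell=4k-1$.** Record $\mathsf B_m=\{j:\ j\in\mathsf A_h\text{ for more than }M/4\text{ nodes }h\in\mathcal H\}$.
> 4. **$\ell=4k$.** Form $\mathsf C_m=\bigcup_{h\in\mathcal H}\mathsf B_h$ and $\mathsf U_m=\{j:\ j\in\mathsf B_h\text{ for more than }M/4\text{ nodes }h\in\mathcal H\}$. Adopt the step-$k$ proposal of highest priority among the nodes of $\mathsf C_m$. Record the value of $F_m$ at the last point of every held step-$k$ proposal whose priority is at least the highest priority in $\mathsf U_m$.
>
> The current output is the last point of the adopted history.

The sets $\mathsf A,\mathsf B,\mathsf C,\mathsf U$ refer to the current step $k$. Ties between priorities are broken by node index.

Because everything is forwarded, the holder of a record also holds all that its author held when writing it. In particular, $(\mathrm W_\ell)$ implies $(\mathrm W_{\ell'})$ for $\ell'\le\ell$. We also have the following propagation property.

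**(P)** If $j$ has written record $\ell$ by time $a$ and $(j,a)\to(m,b)$, then by time $b$ node $m$ holds that record and has written its own record $\ell$.

Only finitely many records are written at each time, since $(\mathrm W_\ell)$ requires record $(\ell-2^J)_+$ of every other node.

**Lemma 2.** Algorithm 2 is well defined, and every adopted history satisfies (5). If the graphs are independent of the priorities, each node makes fewer than three oracle calls per step in expectation.

*Proof.* We always have $|\mathcal H|\ge3M/4$. Suppose each of $|\mathcal H|$ lists omits at most $n$ nodes. A node contained in at most $M/4$ lists is omitted by at least $2|\mathcal H|/3$ lists, so there are at most $3n/2$ such nodes. Starting from $n=M/4$ and applying this twice gives $|\mathsf U_m|\ge7M/16$.

Let $m$ and $m'$ be any nodes that write record $4k$, in either order. Every set of more than $M/4$ nodes meets every set $\mathcal H$. This has two consequences.

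First, $\mathsf U_m\subseteq\mathsf C_{m'}$. Indeed, $j\in\mathsf U_m$ belongs to more than $M/4$ lists $\mathsf B_h$, and $m'$ reads at least one of them.

Second, when writing record $4k$, node $m$ holds the proposal of each $j\in\mathsf C_{m'}$. Indeed, $j$ belongs to more than $M/4$ lists $\mathsf A_h$. Node $m$ read one of them before writing record $4k-1$, and its author held the proposal of $j$.

So the proposal adopted by $m'$ is held by $m$ and passes its priority test. Record $4k$ of $m$ therefore contains the value of $F_m$ at the last point of every history of length $k$ that is ever adopted. Each prefix of an adopted history was itself adopted by some node. Hence the holder of record $4s$ of $m$ knows $F_m(z^0),\dots,F_m(z^s)$ along its own adopted history, whenever that history has length at least $s$. These are the values needed in line 1. Condition (5) follows from $(\mathrm W_{4k-3})$, because $4k-3-2^i\ge4(k-2^i)$.

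The writing times and the sets $\mathsf U_m$ depend only on the graphs. Regard all priorities as drawn in advance. Given the graphs, a node outside $\mathsf U_m$ outranks all of $\mathsf U_m$ with probability $1/(|\mathsf U_m|+1)$. The expected number of calls is thus at most $(M+1)/(|\mathsf U_m|+1)\le16/7$. ∎

**Theorem 1.** Let Assumption 1 hold. For every sequence of graphs, every $K\ge0$ and every outcome of the priorities, more than $2M/3$ nodes of Algorithm 2 have an output $\hat z$ at time $K$ with

$$\|\hat z-z^*\|^2\le6\exp\Big(-\frac{\Phi(K)}{660\Lambda}\Big)\|z^0-z^*\|^2 .$$

Any node that has completed $\lceil15\kappa\ln(5/\varepsilon)\rceil$ steps holds an $\varepsilon$-solution. If the graphs are independent of the priorities, these steps cost it $O(\kappa\log\frac1\varepsilon)$ oracle calls in expectation.

*Proof.* The last two statements follow from Lemmas 1 and 2. For the first, replace all graphs after round $K$ by complete graphs. This changes neither $\Phi(K)$ nor the run up to time $K$, and it makes all the times below finite.

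Put $\Psi(0)=0$ and $\Psi(t)=\Phi(t-1)$ for $t\ge1$. For real $n>0$, let $N_n(a)$ be the least $b\ge a$ with $w([a,b])<n$. For this $b$, the interval $[a,b-1]$ is empty or has width at least $n$. Hence

$$\Psi(N_n(a))\le\Psi(a)+\ln\Big(1+\frac M{\kappa n}\Big).\tag{8}$$

The definition of width gives a reachability property.

**(R)** Between times $a$ and $N_n(a)$, any set of at least $n$ nodes reaches all but fewer than $n$ nodes, and is reached from all but fewer than $n$ nodes.

Let $t_\ell$ be the first time at which more than $2M/3$ nodes have written record $\ell$, so that $t_0=0$. Fix $\ell\ge1$. For $0\le i\le J$ set

$$n_i=\max\{1,\pi_{i+1}M/2\},\qquad a_i=t_{(\ell-2^i)_+},\qquad a_i'=N_{n_i}(a_i),\qquad a_i''=N_{n_i}(a_i').$$

A set of at least $M/3$ nodes has at least $n_i$ elements. A set of fewer than $n_i$ nodes has at most $\pi_{i+1}M/2$ elements. Next let

$$d=\lceil\log_2M\rceil,\qquad b_0=\max_ia_i'',\qquad b_h=N_{M/3}(b_{h-1})\quad(1\le h\le d).$$

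We will show that $t_\ell\le b_d$.

*Most nodes hear from a third of the network.* We use a halving argument, similar to the one for nonsplit graphs in [20]. For $Y\subseteq\mathcal V$, let $\Gamma_h(Y)$ be the set of $j$ with $(j,b_h)\to(m,b_d)$ for some $m\in Y$. Call $m$ *good* if $|\Gamma_0(\{m\})|\ge M/3$.

Suppose that the set $Y_d$ of nodes that are not good has at least $M/3$ elements. We construct nested sets $Y_h$ with $|Y_h|\le2^h$ and $|\Gamma_h(Y_h)|\ge M/3$. Both properties hold for $h=d$. Given $Y_h$, property (R) yields $|\Gamma_{h-1}(Y_h)|>2M/3$. Split $Y_h$ into two parts of size at most $2^{h-1}$. One of them can serve as $Y_{h-1}$. In the end $Y_0\subseteq Y_d$ consists of one good node, a contradiction. So more than $2M/3$ nodes are good.

*Good nodes write record $\ell$.* Fix a good node $m$ and an index $i$. By (R) and (P), all but fewer than $n_i$ nodes have written record $(\ell-2^i)_+$ by time $a_i'$. Apply (R) to $\Gamma_0(\{m\})$ on $[a_i',a_i'']$, and let the information wait there until $b_0$. This shows that $(j,a_i')\to(m,b_d)$ for all but fewer than $n_i$ nodes $j$. At time $b_d$, node $m$ therefore lacks record $(\ell-2^i)_+$ of at most $\pi_{i+1}M$ nodes. This holds for every $i$, which is $(\mathrm W_\ell)$. Hence $t_\ell\le b_d$.

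*Adding the costs.* For every $i$,

$$\ln\Big(1+\frac M{\kappa n_i}\Big)\le\frac{4\cdot2^i\Lambda}\kappa .$$

For $i<J$ this follows from $n_i\ge M/(4\cdot2^i\Lambda)$. For $i=J$ it follows from

$$\ln(1+M/\kappa)\le\min\{M/\kappa,\Lambda\}\le\Lambda\min\{M,\kappa\}/\kappa\le2^{J+1}\Lambda/\kappa .$$

By (8), passing from $b_0$ to $b_d$ increases $\Psi$ by at most $3d/\kappa\le3\Lambda/\kappa$. Two more applications of (8) give

$$\Psi(t_\ell)\le\max_i\Big[\Psi\big(t_{(\ell-2^i)_+}\big)+\frac{11\cdot2^i\Lambda}{\kappa}\Big].$$

Since $\Psi(t_0)=0$, induction yields $\Psi(t_\ell)\le11\Lambda(\ell+2^J)/\kappa$.

Let $k$ be the largest integer with $t_{4k}\le K$. Using $2^J\le\kappa$ and $\kappa\ge2$, we get

$$\Phi(K)=\Psi(K+1)\le\Psi(t_{4k+4})\le11\Lambda(4k/\kappa+3).$$

So $k/\kappa\ge\Phi(K)/(44\Lambda)-3/4$. More than $2M/3$ nodes have adopted a history of length at least $k$. Lemma 1 and the inequality $5e^{1/20}<6$ complete the proof. ∎

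**Corollary 1.** Let Assumption 1 hold. Suppose all graphs contain a connected undirected spanning skeleton of diameter $\Delta$, in which the mean distance from some node $o$ is $\bar d$. Then Algorithm 2 gives more than $2M/3$ nodes an $\varepsilon$-solution in $O((\bar d\kappa+\Delta)\log M\log\frac1\varepsilon)$ rounds.

*Proof.* Suppose that $w(I)\le\sigma M/|I|$ for all $I$, and that $w(I)=0$ for $|I|>\Delta$. Then $\ln(1+t)\ge t/(1+t)$ gives $c(I)\ge|I|/(\sigma\kappa+\Delta)$, so

$$\Phi(K)\ge\frac{K+1}{\sigma\kappa+\Delta}.\tag{9}$$

Two nonempty sets separated on $I$ are at skeleton distance at least $|I|$. Hence $|I|\le\Delta$, and one of the sets lies entirely at distance at least $|I|/2$ from $o$. By Markov's inequality, (9) applies with $\sigma=2\bar d$. ∎

Unlike the skeleton bound in [1], this one involves no eigenvalues and is unaffected by edges outside the skeleton.

## 4 Lower bounds

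We use the span model of [8, 1], with no limit on the amount of local computation.

**Definition 2.** A *black-box procedure* works on unconstrained problems from $z^0=0$. Node $m$ keeps subspaces $\mathcal M_m^x$ and $\mathcal M_m^y$, both initially $\{0\}$.

- **Local computation.** At each time, a node may repeat the following finitely often. It chooses $(x,y)\in\mathcal M_m^x\times\mathcal M_m^y$ and enlarges its two subspaces by $\nabla_xf_m(x,y)$ and $\nabla_yf_m(x,y)$, respectively.
- **Communication.** In round $t$, node $m$ adds to its subspaces those held before the round by all $j$ with $(j,m)\in\mathcal E^t$.
- **Output.** The output $\hat z$ belongs to $(\sum_m\mathcal M_m^x)\times(\sum_m\mathcal M_m^y)$.

The procedure may depend on the entire sequence of graphs. On unconstrained problems with $z^0=0$, Algorithm 2 belongs to this class.

**Theorem 2.** Let $M\ge2$ and $L\ge2\mu>0$. For every sequence of graphs and every $K\ge0$, there is an unconstrained quadratic problem of dimension at most $3(K+1)$ with the following properties. Each $F_m$ is $L$-Lipschitz and $\mu$-strongly monotone, $z^*\ne0$, and every output of a black-box procedure after $K$ rounds satisfies

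$$\|\hat z-z^*\|^2\ge e^{-24\Phi(K)}\|z^0-z^*\|^2 .$$

*Proof.* Let $I_1,\dots,I_r$ be an optimal partition of $[0,K]$, in increasing order. Put $w_i=w(I_i)\ge1$, and choose a pair $(A_i,B_i)$ separated on $I_i$ with $|A_i|=|B_i|=w_i$.

We prescribe the solution first and then fit a chain to it. Let $n=3r$ and $\beta_i=4M/(\kappa w_i)$. Set $q_k=1/(1+\beta_i)$ for $3i-2\le k\le3i$, except that $q_n=0$. Define

$$T_0=1,\qquad T_k=q_k^2T_{k-1},\qquad u_k^*=\sqrt{T_{k-1}-T_k}\qquad(1\le k\le n).$$

Then $\|u^*\|=1$. For $1\le k<n$ let

$$\alpha_k=\frac{\mu T_k}{u_k^*u_{k+1}^*}=\frac{\mu q_k}{\sqrt{(1-q_k^2)(1-q_{k+1}^2)}} .$$

The link between coordinates $k$ and $k+1$ is given to the group $\mathcal V_k$, where

$$\mathcal V_{3i-2}=A_i,\qquad\mathcal V_{3i-1}=B_i,\qquad\mathcal V_{3i}=\mathcal V .$$

For $u\in\mathbb R^n$, let $x$ consist of the odd coordinates and $y$ of the even ones. Set

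$$f_m(u)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2-\frac{\mu u_1}{u_1^*}+\sum_{k<n:\ m\in\mathcal V_k}(-1)^{k+1}\frac{M\alpha_k}{|\mathcal V_k|}\,u_ku_{k+1}.$$

*Smoothness.* Write $\max\{q_k,q_{k+1}\}=q=1/(1+\beta_j)$. Then

$$\alpha_k\le\frac{\mu q}{1-q^2}\le\frac\mu{\beta_j}=\frac{Lw_j}{4M}.$$

For $k\in\{3i-2,3i-1\}$ we may take $j=i$, so that $w_j=|\mathcal V_k|$. For $k=3i$ we have $w_j\le M=|\mathcal V_k|$. In both cases $M\alpha_k/|\mathcal V_k|\le L/4$. The linear part of $F_m$ is therefore $\mu$ times the identity plus a skew-symmetric tridiagonal matrix of norm at most $L/2$. So $F_m$ is $L$-Lipschitz and $\mu$-strongly monotone.

*The solution.* With $\alpha_0=\alpha_n=0$,

$$F(u)_k=\mu u_k+\alpha_ku_{k+1}-\alpha_{k-1}u_{k-1}-\frac{\mu}{u_1^*}\mathbf 1_{k=1}.$$

For every $k$ this gives $u_k^*F(u^*)_k=\mu(T_{k-1}-T_k)+\mu T_k-\mu T_{k-1}=0$. Hence $z^*=u^*$.

Let $Z_k$ be the span of the first $k$ coordinate vectors. For $1\le k<n$ and $m\notin\mathcal V_k$, we have $F_m(Z_k)\subseteq Z_k$. The next lemma uses no other property of the functions.

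**Lemma 3.** At all times in $I_i=[a,b]$, all memories lie in $Z_{3i-1}$.

*Proof.* We use induction on $i$. Before the local computations of time $a$, all memories lie in $Z_{3i-2}$, by the initialization or by the induction hypothesis. For $t\in I_i$, let $O_t$ be the set of nodes $m$ with $(j,a)\to(m,t)$ for some $j\in A_i$. Then $A_i\subseteq O_t$ and $O_t\cap B_i=\varnothing$.

We claim that at time $t$, memories in $O_t$ lie in $Z_{3i-1}$ and all other memories lie in $Z_{3i-2}$. Local computation preserves this, because nodes in $O_t$ are outside $\mathcal V_{3i-1}$ and the other nodes are outside $\mathcal V_{3i-2}$. Communication preserves it, because $O_{t+1}$ contains $O_t$ and every node that receives from $O_t$. ∎

By Lemma 3 with $i=r$, the last coordinate of $\hat z$ is zero. Using $1+4t\le(1+t)^4$ for $t\ge0$, we conclude that

$$\|\hat z-z^*\|^2\ge(u_n^*)^2=T_{n-1}\ge\prod_{i=1}^r(1+\beta_i)^{-6}\ge e^{-24\Phi(K)} .$$

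This proves Theorem 2. ∎

For a fixed sequence of graphs, let $\operatorname{err}(K)$ be the infimum over $K$-round black-box procedures of the worst relative squared error on unconstrained problems satisfying Assumption 1.

**Corollary 2.** The bounds (2) hold for every sequence of graphs. If the sequence is stationary and ergodic, then $\Phi(K)/K$ converges almost surely to a constant $\varphi$. In that case, almost surely, all limit points of $-\frac1K\ln\operatorname{err}(K)$ lie in $[\varphi/(660\Lambda),\,24\varphi]$.

*Proof.* Theorems 1 and 2 give (2). The least cost of partitioning $[a,b-1]$ is a nonnegative stationary subadditive process, bounded by $3(b-a)/\kappa$. By Kingman's theorem [21], an integrable nonnegative subadditive process over an ergodic shift, divided by the length, converges almost surely to a constant. ∎

The second statement covers the Markovian networks of [1]. Note that the worst problem is chosen after the realization of the graphs is fixed.

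**Two edge changes per round.** Let $s\ge2$ and $M\ge3s+2$. Take two hubs $o$ and $o'$, with $M-2s-2$ permanent leaves at $o$ and $s$ permanent leaves at $o'$. Number the remaining nodes $1,\dots,s$. In *position* $c$, node $j$ is adjacent to $o$ if $j\ge c$ and to $o'$ if $j\le c$. Successive rounds use the positions $1,2,\dots,s,s-1,\dots,1,2,\dots$.

These are the double stars of [5, 1], with an adjustable amplitude. Each graph is a tree, and consecutive graphs differ in exactly two edges. A *gossip matrix* is a symmetric positive semidefinite matrix $W$ with kernel $\operatorname{span}(\mathbf 1)$ whose off-diagonal entries vanish outside the edges. Its condition number is $\lambda_{\max}/\lambda_{\min}^+$.

**Theorem 3.** For each of these graphs, the best condition number of a gossip matrix lies in $[M/8,8M]$. If $\kappa\ge M/s$ and $\varepsilon$ is below an absolute constant, then the optimal number of rounds for a black-box procedure to guarantee an $\varepsilon$-solution on this sequence is

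$$\Theta\Big(\Big(1+\frac{s^2}M\Big)\kappa\log\frac1\varepsilon\Big).$$

*Proof.* *Condition number.* Take the Laplacian with weight $M$ on the two edges at node $c$ and weight $1$ elsewhere. Weighted degrees are at most $2M$, so $\lambda_{\max}\le4M$. For $u\perp\mathbf 1$, splitting each leaf's difference at its hub gives $\|u\|^2\le\sum_m(u_m-u_c)^2\le2u^\top Wu$. The condition number is thus at most $8M$.

In any gossip matrix, a permanent leaf $m$ of $o$ has $-W_{mo}=W_{mm}\ge\lambda_{\min}^+(1-1/M)\ge\lambda_{\min}^+/2$. There are at least $M/4$ such leaves. Testing $W$ on the indicator of $o$ and these leaves gives $W_{oo}\ge\sum_mW_{mm}\ge M\lambda_{\min}^+/8$, where the sum is over these leaves. Since $\lambda_{\max}\ge W_{oo}$, the condition number is at least $M/8$.

*Lower bound.* Consider information leaving the permanent leaves of $o'$ at the start of an ascending sweep. After the round in position $c$, it is confined to those leaves, $o'$ and the nodes $1,\dots,c$. This follows by induction, since in position $c+1$ the nodes $1,\dots,c$ are adjacent only to $o'$. Descending sweeps are symmetric. Hence every interval $[i(s-1),(i+1)(s-1)-1]$ has width at least $s$. Together with (3) and $\kappa\ge M/s\ge3$, this gives

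$$\Phi(K)\le1+\frac K\kappa\min\Big\{\frac{2M}{s^2},\,3\Big\}.$$

Now apply Theorem 2.

*Upper bound.* Let $o$ run Algorithm 1, while all nodes evaluate their operators at its iterates and forward everything. The permanent leaves of $o$ answer within two rounds. The other $2s+1$ nodes always induce a connected graph together with $o$. Information therefore passes between $o$ and any of them within $2s+1$ rounds in each direction.

Put $T=2+\lceil8(2s+1)^2/M\rceil$, and compute $z^k$ at time $2s+1+kT$. Let $J\ge0$ be the least integer with $2^JT\ge4s+2$. Take $\pi_i=(2s+1)/M$ for $1\le i\le J$, and give the remaining weight to $\pi_0$. If $J\ge1$, then $2^{J+1}<8(2s+1)/T$, so (4) holds. Let $S_i^k$ consist of $o$ and its permanent leaves for $i<J$, and let $S_J^k=\mathcal V$. Then (5) holds and all required values arrive in time.

By Lemma 1, $O((T\kappa+s)\log\frac1\varepsilon)$ rounds suffice. Finally, $s\le\kappa s^2/M$. ∎

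For $s=\Theta(M)$, Theorem 3 recovers the order of the lower bound in [1]. For $s=\Theta(\sqrt M)$, the network factor is constant, although $\chi=\Theta(M)$ and an all-to-all exchange can take $\Omega(\sqrt M)$ rounds.

*Remark.* Minimization behaves differently on the same sequence. On $\ell_2$, take the classical chain

$$\frac\mu2\|u\|^2-u_1+\frac\alpha2\sum_{k\ge1}(u_k-u_{k+1})^2,\qquad\alpha=\frac{Ls}{8M}.$$

Distribute its links as in Theorem 2, using the intervals of length $s-1$ above and separated sets of size $s$. The local functions are $L$-smooth and $\mu$-strongly convex. The minimizer is proportional to $(e^{-\rho k})_k$, where $4\sinh^2(\rho/2)=\mu/\alpha$, so $\rho\le\sqrt{8M/(\kappa s)}$. By the argument of Lemma 3, the relative squared error is at least $\exp(-6\rho(2K/s+1))$.

For $s=\Theta(\sqrt M)$, $\kappa\ge M/s$ and small $\varepsilon$, minimization thus needs $\Omega(M^{1/4}\sqrt\kappa\log\frac1\varepsilon)$ rounds. The min-max problem needs $\Theta(\kappa\log\frac1\varepsilon)$ rounds, so the two network factors differ by a power of $M$.

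**Sharpness of the two exponents.** The gap in (2) cannot be closed by a better estimate in terms of $\Phi$ and $M$ alone.

**Theorem 4.**

(a) On complete graphs, $\operatorname{err}(K)\le6e^{-\Phi(K)/45}$.

(b) For every $N=2^p$ with integer $p\ge1$, there is a constant sequence of trees with $N^2\le M\le2N^2$ on which $\operatorname{err}(K)\ge\frac12e^{-1344\,\Phi(K)/\Lambda}$ whenever $\kappa\ge N$ and $K\ge N$.

*Proof.* For (a), run Algorithm 1 with $J=0$ at one step per round, and combine Lemma 1 with (3).

For (b), take a path with vertices $0,\dots,N$. Attach $N^22^{-i}$ leaves to vertex $2^i$ for $1\le i\le p$, and give them the sign $\xi_m=1$. Attach the same total number $N^2-N$ of leaves to vertex $0$, with $\xi_m=-1$. Path vertices have $\xi_m=0$. Let $h(m)$ be the path vertex nearest to $m$. Then $M=2N^2-N+1$ and $\Lambda\le4p$.

For $t>0$, the nodes at distance at least $t$ from vertex $0$ comprise at most $N^2/t$ path vertices, $N^2/t$ negative leaves and $4N^2/t$ positive leaves. As in Corollary 1, inequality (9) applies with $\sigma=12$ and $\Delta=N+2\le2\kappa$. Hence $\Phi(K)\ge K/(14\kappa)$.

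For $x,y\in\ell_2(\mathbb Z)$, start from the functions

$$\frac\mu2\|x\|^2-\frac\mu2\|y\|^2+\frac L2\,\xi_m\sum_kx_ky_{k+h(m)} .$$

Their operators are $L$-Lipschitz and $\mu$-strongly monotone. For $\rho\ge0$ put

$$\eta_-(\rho)=\frac{\kappa N^2}{2M}\sum_{i=1}^p\frac{1-e^{-\rho2^i}}{2^i},\qquad\eta_+(\rho)=\frac{\kappa N^2}{2M}\sum_{i=1}^p\frac{e^{\rho2^i}-1}{2^i}.$$

Since $(1-e^{-t})(e^t-1)\ge t^2$, the Cauchy–Schwarz inequality gives $\sqrt{\eta_-\eta_+}\ge\kappa p\rho/4$. By continuity, $\eta_-\eta_+=1$ for some $0<\rho\le4/(\kappa p)$.

Set $x_k^*=e^{-\rho k}$ and $y_k^*=\eta_+e^{-\rho k}$ for $k>-N$, and set both to zero otherwise. At this point, the two components of the averaged operator at an index $k\ge1$ are

$$\mu e^{-\rho k}(1-\eta_-\eta_+)=0\qquad\text{and}\qquad\mu(y_k^*-\eta_+x_k^*)=0 .$$

So $(x^*,y^*)$ becomes the solution after a common linear term, supported on indices $k\le0$, is added to all the functions.

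At time $t$, the $x$-memory of node $m$ is supported on indices $k\le t$, and its $y$-memory on indices $k\le t+h(m)$. Local computation preserves these supports. Communication preserves the claim because $h$ changes by at most one along an edge. The output therefore vanishes beyond index $K+N$, and its relative squared error is at least

$$e^{-2\rho(K+2N)}\ge e^{-24K/(\kappa p)}\ge e^{-1344\,\Phi(K)/\Lambda}.$$

To pass to finite dimension, restrict the functions to a large finite range of indices, with coordinate projection $\Pi$. The support bounds remain valid. By strong monotonicity, the new solution is within $\|\Pi F(\Pi z^*)\|/\mu\le\kappa\|z^*-\Pi z^*\|$ of $\Pi z^*$. This tends to zero as the range grows, so the bound holds with an extra factor $1/2$. ∎

## 5 Conclusion

For uniformly smooth, strongly-convex-strongly-concave problems in the black-box model, the bottleneck cost $\Phi$ determines the optimal error exponent on every sequence of graphs, up to a factor $O(\log M)$ and an additive constant. One method attains this exponent without any knowledge of the graphs. A further assumption on the network can therefore help by more than this factor only if it removes bottlenecks.

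Two questions remain open. We do not know whether a comparable guarantee is possible with one vector per link per round. Also, although the logarithmic gap is unavoidable for estimates in terms of $\Phi$, a finer quantity and a different method might remove it.

## References

1. N. T. Nguyen, A. Rogozin, D. Metelev, A. Gasnikov. Min-max optimization over slowly time-varying graphs. arXiv:2309.03769.
2. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704.
3. D. Kovalev, E. Gasanov, P. Richtárik, A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469.
4. D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817.
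5. D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562.
6. D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.
7. D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.
8. A. Beznosikov, V. Samokhin, A. Gasnikov. Distributed saddle-point problems: lower bounds, near-optimal and robust algorithms. arXiv:2010.13112.
9. A. Beznosikov, A. Rogozin, D. Kovalev, A. Gasnikov. Near-optimal decentralized algorithms for saddle point problems over time-varying networks. arXiv:2107.05957.
10. D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. arXiv:2202.02771.
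11. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
12. J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Mathematical Programming, 2022.
13. Y. Malitsky, M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM Journal on Optimization, 2020.
14. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. arXiv:2012.11579.
15. G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.
16. D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.
17. B. Ford, P. Jovanovic, E. Syta. Que Sera Consensus: simple asynchronous agreement with private coins and threshold logical clocks. Preprint, 2020.
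18. P. Tennage et al. QuePaxa: escaping the tyranny of timeouts in consensus. SOSP, 2023.
19. B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. STOC, 2021.
20. B. Charron-Bost, A. Schiper. The Heard-Of model: computing in distributed systems with benign faults. Distributed Computing, 2009.
21. J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. Journal of the Royal Statistical Society, Series B, 1968.
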